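# Online Rounding and Prophet Inequalities for Bidding-based Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-way vehicle sharing in which customers submit bids, possibly negative, and the operator decides online which ones to accept. Parking is unlimited, demand is exogenous, and every station starts with at least $k\ge1$ vehicles. For arbitrary demand with a known bound on the number of customers, we turn any online policy for *divisible* vehicles into a randomized online policy for whole vehicles. Each customer is served with probability exactly $\rho_k$ times her fractional allocation, where $\inf_k\rho_k>0$ and $\rho_k=1-O(\sqrt{\log k/k})$. The factor does not depend on the number of stations, the horizon, or the travel times.

For independent customers with known origins, arrival times and finite request distributions, the same scheme earns a $\rho_k$ fraction of the clairvoyant revenue. For known time-varying Poisson demand we obtain at least $1-4/\sqrt k$. A loss of order $1/\sqrt k$ is unavoidable, and no constant fraction of the clairvoyant revenue can be guaranteed if stations may start empty.

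## 1 Introduction

In a one-way vehicle sharing system, each rental earns a fare and also determines where a vehicle will be available next. Chow, Yu and Pavone [8] proposed to control such a system through bids. Customers name their prices, and the operator may accept negative bids in order to move vehicles toward future demand. They model the operator's problem as a constrained Markov decision problem with a given initial state, time-varying demand and a utilization constraint. Its state space is exponential in the fleet size, and they leave large systems and mechanism design for future work.

If vehicles were divisible, the feasible decisions would form a convex set. The difficulty is to follow a fractional plan with whole vehicles. A trip that fails because one station is empty deprives another station of a vehicle, and such failures can propagate throughout the day. With negative bids, serving a customer too often is also harmful. We show that one vehicle per station suffices to follow any plan up to an exact constant factor.

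*Literature Review*: Three lines of work are relevant.

The first concerns vehicle networks. For time-homogeneous Poisson demand in steady state, static prices approximate a flow relaxation [18, 4, 6]. In that setting, Elmachtoub and Shi [10] recently found the tight ratio between static and optimal dynamic pricing, which is at least $1/2$ for every fleet size. Kanoria and Qian [14] give transient guarantees for stationary or slowly varying rates. Chen, Lei and Jasin [7] give asymptotic guarantees for nonstationary demand. Other work takes inventory to be continuous [5].

The second line concerns prophet inequalities and online contention resolution [13, 2, 11]. For $k$ units that are never returned, Alaei [2] obtains $1-O(1/\sqrt k)$. Aminian, Niazadeh and Nuti [3] treat reusable resources, and report the same order for one resource under nonhomogeneous Poisson demand. These results rely on downward-closed constraints, under which dropping a request never destroys feasibility. One-way rentals lack this property.

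The third line is online discrepancy minimization, including the carpool problem [1, 16, 15]. It suggests rounding without bias and covering the largest error with spare vehicles. That error necessarily grows with the size of the instance [1].

To our knowledge, no earlier rounding scheme or prophet inequality for one-way networks works from a prescribed initial state with a constant factor independent of both the network and the horizon.

*Contributions*: Suppose that every station starts with at least $k\ge1$ vehicles. In the model of Section 2 we prove the following.

- Every fractional plan can be rounded online with an exact factor $\rho_k$, where $\inf_k\rho_k>0$ and $\rho_k=1-O(\sqrt{\log k/k})$ (Theorem 2). Hence policies for divisible fleets transfer to real fleets under any exogenous demand with a known bound on the number of customers (Theorem 3).
- For independent customers with known origins, arrival times and distributions, we obtain a prophet inequality with factor $\rho_k$, for bids of either sign (Theorem 4). For the Poisson demand of [8], with known rates, the loss has the optimal order $1/\sqrt k$ (Theorem 5 and Proposition 1).
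- The guarantee extends to the utilization constraint of [8] under a slack condition. For independent customers with verifiable trips, it also gives a truthful mechanism with no expected deficit (Corollaries 1 and 2).

Several ingredients come from elsewhere. Rounding one binary digit at a time is classical [17]. Simulating an auxiliary system with an invariant law is central to [16] and [3]. Differences between coupled conservative systems are the second-class particles of interacting particle systems [12], and the monotonicity we use goes back to Efron [9]. What we add is a coupling in which at most one such particle uses each request, and a rule for selecting boundedly many particles per station without biasing the flows.

Sections 3 and 4 state the results. The appendix contains all proofs.

## 2 Mathematical Model

### 2.1 General Model and Problem Data

There are $S$ stations with unlimited parking, and time slots $t=0,\dots,T$. Station $j$ starts with $c_j$ parked vehicles. Put $C=\sum_jc_j$ and $k=\min_jc_j$.

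Customers arrive in order of their slots. Customer $i$ has an origin, a slot, and a finite nonempty set $E_i$ of *options*. An option $e\in E_i$ inherits her origin $o_e$ and slot $t_e$. It specifies a destination $o'_e$, an integer duration $\tau_e\ge1$, and a bid $f_e\in\mathbb R$. Serving $e$ takes a parked vehicle from $o_e$ and makes it available at $o'_e$ from slot $t_e+\tau_e$. Vehicles move in no other way. Let $E$ be the disjoint union of the sets $E_i$.

Demand does not depend on the operator's decisions. Unlike [8], we allow policies to randomize, to keep memory, and to accept bids in any ranking.

### 2.2 Decision Variables

A *plan* is a vector $x\in\mathbb R_{\ge0}^E$ with $\sum_{e\in E_i}x_e\le1$ for all $i$, and

$$
\sum_{e:\,o_e=j,\ t_e\le t}x_e\;-\sum_{e:\,o'_e=j,\ t_e+\tau_e\le t}x_e\;\le\;c_j\qquad\text{for all }j,t. \tag{1}
$$

We abbreviate (1) as $Mx\le c$. The entries of $M$ lie in $\{-1,0,1\}$. The integer plans are exactly the schedules that the fleet can execute.

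### 2.3 Revenue and Constraint Functions

We use two stochastic demand models, both with known parameters $\lambda_e$.

- *Independent demand.* Independently of the others, customer $i$ requests at most one option. She requests $e\in E_i$ with probability $\lambda_e$ and must be answered at once.
- *Poisson demand.* The numbers of requests for the options $e\in E$ are independent Poisson variables with means $\lambda_e$. The requests of one slot are seen together, and several requests for one option may be served. This is the demand model of [8] with finitely many bid values.

If option $e$ is served $x_e$ times in expectation, the expected revenue is $\sum_ef_ex_e$. Under either model, and for any policy, this vector is feasible for the following linear program.

> **Problem $\mathcal{LP}$** – Maximize $\sum_ef_ex_e$ subject to $Mx\le c$ and $0\le x\le\lambda$.

This includes a *clairvoyant* who knows all requests in advance. The optimal value $\mathrm{LP}$ therefore bounds the clairvoyant's expected revenue.

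A utilization constraint has the form $\sum_eu_ex_e\ge\mathbf d$, with $u_e\ge0$ and $\mathbf d\ge0$. The constraint in [8] is of this form.

### 2.4 Rounding Formulation

> **Problem $\mathcal{RND}$** – A plan $x$ is fixed in advance. The operator initially knows only $c$ and a bound $N\ge|E|$. Independently across customers, at most one option in $E_i$ is *active*, and $e$ is active with probability $x_e$. When customer $i$ arrives, the operator learns her options, their values $x_e$, and her active option, if any. It must then serve that option or decline.

A scheme has *factor* $\rho$ if it is feasible in every realization and serves every option $e$ with probability **exactly** $\rho x_e$. Exactness matters because bids may be negative.

## 3 Two-Phase Rounding Algorithm

We first replace a fleet by one of about half the size. We then apply this step repeatedly, starting from very small fractions of vehicles.

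### 3.1 Phase 1: Halving a Fleet

A *token schedule* moves imaginary vehicles, called tokens, through a sequence of *matches*. A match takes place at one station in one slot and has two seats. Each seat is either empty or holds a token parked there, which then leaves on a prescribed trip. The two trips may differ. An independent fair coin names one seat the *winner*.

We want a second fleet, whose members we call *units*, to accompany almost every winning token and no losing token.

**Theorem 1 (Halving).** *For $\delta\in(0,1/8]$ there are a number $\gamma_\delta\in[1-4\delta,1]$ and a randomized online procedure with the following properties. Fix any token schedule that starts with at most $2b_j$ tokens at each station $j$.*

1. *At most $b_j+r_\delta$ units start at $j$, where $r_\delta=\lfloor110\,\delta^{-1}\ln(1/\delta)\rfloor$.*
2. *In each match at most one unit leaves, and it accompanies the token in the winning seat.*
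3. *Each occupied seat is accompanied by a unit with probability exactly $\gamma_\delta/2$, over the coins and the procedure's randomness.*

The procedure gives every token an integer charge and every station an integer buffer. Both may be negative, so this auxiliary system never runs out of anything. A match redistributes the local charge in a way that preserves a whole family of product laws, indexed by a level $\theta$.

We run all levels with common randomness. The unit differences between them move like particles, and these are automatically feasible as vehicles. The laws are chosen so that at most one particle leaves in each match.

The number of particles at a station is unbounded, so we mark boundedly many as units and only simulate the rest. Given a particle's level, its mark is independent of the initial configuration at that level. This is why all expected flows are multiplied by the same number.

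### 3.2 Phase 2: Rounding a Plan

We represent each customer by a knockout tournament. Its leaves hold tokens in proportion to the plan, and its winning leaf carries her active option. Theorem 1 is applied to each round, and the units of one round become the tokens of the next. The losses and the spare vehicles both form geometric series.

**Theorem 2 (Online Rounding).** *There is an absolute constant $K_0$ such that the following holds for $\varepsilon\in(0,1/2]$ and $r=\lceil K_0\,\varepsilon^{-1}\ln(1/\varepsilon)\rceil$.*

*(a) For any initial inventory $c$, Problem $\mathcal{RND}$ has a scheme with factor $1-\varepsilon$ that uses $r$ additional vehicles at each station.*

*(b) If $k\ge1$, it has a scheme with factor $(1-\varepsilon)\,k/(k+r)$ that uses no additional vehicles.*

*The expected running time is polynomial in $N,S,C,1/\varepsilon$. Here real arithmetic, uniform sampling, and evaluating the mean or quantile function of an explicit one-dimensional law each count as one operation.*

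Let $\rho_k$ be the factor in (b) for $\varepsilon=\min\{1/2,\sqrt{\ln(k+1)/k}\}$. Then

$$
\inf_{k\ge1}\rho_k>0,\qquad \rho_k=1-O\big(\sqrt{\log k/k}\big)\quad(k\to\infty).
$$

We have not optimized $K_0$, and the resulting value of $\rho_1$ is very small.

## 4 Bidding Policies

### 4.1 Arbitrary Demand

A *fractional policy* gives each arriving request a fraction $x_i\in[0,1]$ of a vehicle and satisfies (1) on every sample path. It may adapt to past demand in any way, for example by learning.

**Theorem 3 (From Divisible to Whole Vehicles).** *Let $k\ge1$, and consider any exogenous demand process with a known bound on the number of customers. Every online fractional policy can be converted into an online policy with whole vehicles such that, conditionally on the demand and the fractional decisions, customer $i$ is served with probability exactly $\rho_kx_i$.*

No independence is assumed, and origins and arrival times may be random. Expected revenue and utilization are both multiplied by exactly $\rho_k$.

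### 4.2 Independent and Poisson Demand

**Theorem 4 (Prophet Inequality).** *Assume independent demand and $k\ge1$. For every $x$ feasible for Problem $\mathcal{LP}$, some online policy serves each option $e$ with probability exactly $\rho_kx_e$. In particular, an online policy earns expected revenue $\rho_k\mathrm{LP}$.*

For Poisson demand, a simpler coupling removes the logarithm.

**Theorem 5 (Poisson Demand).** *Assume Poisson demand and $k\ge1$. There is $\rho_k^{\mathrm P}>0$, depending only on $k$, with $\rho_k^{\mathrm P}\ge1-4/\sqrt k$, for which the following holds. For every $x$ feasible for Problem $\mathcal{LP}$, some online policy serves each option $e$ exactly $\rho_k^{\mathrm P}x_e$ times in expectation. If every $c_j$ equals one, a factor greater than $0.199$ is attainable.*

### 4.3 Utilization and Incentives

Let $V$ be the value of Problem $\mathcal{LP}$ with the utilization constraint added. It bounds the revenue of every policy that meets the constraint.

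**Corollary 1 (Utilization).** *In the setting of Theorem 4 or 5, let $\rho$ be the corresponding factor. Suppose that some feasible point of Problem $\mathcal{LP}$ has nonnegative revenue and utilization at least $(1+\eta)\mathbf d$, where $\eta>0$ and $\rho(1+\eta)\ge1$. Then an online policy meets the utilization constraint and has expected revenue at least $\big(\rho-(1-\rho)/\eta\big)V$.*

Now regard $f_e$ as a private value. A served customer's utility is her value minus her payment.

**Corollary 2 (Truthful Bidding).** *Assume independent demand, $k\ge1$, and verifiable trips. There is an online mechanism in which bidding one's value is a dominant strategy and never gives negative utility. Its expected welfare is at least $\rho_k$ times the clairvoyant optimum. Individual payments may be negative, but their expected sum is nonnegative.*

### 4.4 Limits

The first part of the next statement is a version of the known bound for $k$ units [13].

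**Proposition 1.** *(a) For every $k\ge1$ and either demand model, there is an instance on which no online policy earns more than $1-1/(6\sqrt k)$ times the clairvoyant revenue.*

*(b) Suppose stations may start empty. For every $S\ge3$ and $C\ge1$, no fraction above $1/(S-2)$ of the clairvoyant revenue can be guaranteed under independent demand, even with nonnegative bids.*

## 5 Conclusion

When every station starts with a vehicle and parking is unlimited, indivisibility costs only a constant factor, on any network and over any horizon. Under independent or Poisson demand with known parameters, not knowing the future also costs only a constant factor. Both losses vanish as the smallest initial inventory grows.

Our arguments leave three questions open: **1)** whether the logarithm in Theorem 4 can be removed; **2)** whether Theorem 4 extends to customers with random origins; and **3)** whether similar guarantees hold with finite parking capacities.

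## A Appendix: Technical Proofs

For a law $\nu$ on $\mathbb Z$, write $\nu^{-1}$ for its quantile function on $(0,1)$. Write $\nu_\theta(d)\propto e^{\theta d}\nu(d)$ for its exponential tilt. We use the standard fact that if $\nu'(d)/\nu(d)$ is nondecreasing in $d$, then $\nu^{-1}\le(\nu')^{-1}$.

### A.1 Technical Properties of Ladders

A *ladder* on $[\theta_0,\theta_1]$ is a random nondecreasing integer-valued function that almost surely does not jump at any given point. Let $Y=(Y_1,\dots,Y_q)$ consist of independent ladders.

A *step* is a pair $(b,n)$ with $Y_b(\theta_0)<n\le Y_b(\theta_1)$. Its *level* is $\inf\{\theta:Y_b(\theta)\ge n\}$. Steps of different ladders almost surely have different levels. List all steps by level, breaking ties by $n$. This gives a chain

$$
Y(\theta_0)=y^0\le y^1\le y^2\le\dots\le Y(\theta_1),
$$

in which each step raises one coordinate by one.

A random marking of the steps has *density* $w$ if the following holds for every $(b,n)$. Conditionally on its being a step, on its level $\theta$, and on the values of the other ladders at $\theta$, it is marked with probability $w(\theta)$.

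**Lemma 1.** *Let $\Phi$ be bounded and nondecreasing, and put $\varphi(\theta)=\mathbb E\,\Phi(Y(\theta))$. For a marking with density $w$,*

$$
\mathbb E\sum_{l\text{ marked}}\big(\Phi(y^l)-\Phi(y^{l-1})\big)=\int_{\theta_0}^{\theta_1}w\,d\varphi .
$$

*Proof.* For a Borel set $I$, let $\nu(I)$ be the expected sum of the increments of $\Phi$ over all steps with level in $I$. Telescoping gives $\nu((\theta,\theta'])=\varphi(\theta')-\varphi(\theta)$, so $\nu=d\varphi$.

The increment at step $(b,n)$ is determined by $b$, $n$ and the values of the other ladders at its level. Condition on these values and on the level. The indicator of being marked can then be replaced by $w$ at that level. Summing the nonnegative terms over $(b,n)$ gives $\int w\,d\nu$. ∎

We will use the *geometric ladder*. Let $V_1,V_2,\dots$ be independent uniform variables on $(0,1)$, and put

$$
G(a)=\max\{n\ge0:V_1,\dots,V_n\le a\},\qquad 0\le a<1 .
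$$

Then $\mathbb P(G(a)\ge n)=a^n$, and $G$ reaches $n$ at $a=\max(V_1,\dots,V_n)$. Moreover, on the event $G(a)\ge n$,

$$
\mathbb P\big(G(a)-n\ge R\mid V_1,\dots,V_n\big)=a^R\qquad(R=0,1,\dots). \tag{2}
$$

### A.2 Technical Properties of the Charge Laws

Fix $\delta\in(0,1/8]$ and put

$$
v=\ln(1/\delta),\qquad h=\frac{1-\delta}{4v},\qquad g(d)\propto e^{-d^2/(2v)}\quad(d\in\mathbb Z).
$$

Let $\mu(\theta)$ be the mean of $g_\theta$. Below, $p$ denotes either $g$ or the convolution $g*g$.

**Lemma 2.** *For all $d$ we have $p(d)^2\ge e^{2h}p(d-1)p(d+1)$. For all $\theta$ we have $\mu'(\theta)\ge(1-\delta)v$.*

*Proof.* Poisson summation gives

$$
\sum_{n\in\mathbb Z}e^{-(n-y)^2/(2s)}=\sqrt{2\pi s}\,\Psi_s(y),\qquad
\Psi_s(y)=1+2\sum_{l\ge1}e^{-2\pi^2sl^2}\cos(2\pi ly).
$$

Put $q=e^{-\pi^2v}\le\delta^9$, and note that $v\le1/\delta$.

For $p=g$, the quantity $2\ln p(d)-\ln p(d-1)-\ln p(d+1)$ equals $1/v\ge2h$. For $p=g*g$, completing the square gives $p(d)\propto e^{-d^2/(4v)}\Psi_{v/2}(d/2)$. Since $|\Psi_{v/2}-1|\le3q$, we have $|\ln\Psi_{v/2}|\le4q$. The same quantity is therefore at least $1/(2v)-16q$. This is at least $2h$, because $32vq\le32\delta^8\le\delta$.

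Next, $\sum_dg(d)e^{\theta d}$ is a constant multiple of $e^{v\theta^2/2}\Psi_v(v\theta)$. Hence

$$
\mu'(\theta)=v+v^2(\ln\Psi_v)''(v\theta).
$$

The series gives $\Psi_v\ge1/2$ and $|\Psi_v'|,|\Psi_v''|\le100q^2$. Thus $|(\ln\Psi_v)''|\le200q^2+(200q^2)^2\le\delta/v$. ∎

For integers $z$ and $d$, define the laws

$$
K_z(n)\propto p(n)\,e^{-h|z-n|},\qquad J_d(n)\propto g(n)\,g(d-n)\qquad(n\in\mathbb Z).
$$

**Lemma 3.** *For all integers $z,d$ and all $u\in(0,1)$,*

$$
K_{z+1}^{-1}(u)-K_z^{-1}(u)\in\{0,1\},\qquad J_{d+1}^{-1}(u)-J_d^{-1}(u)\in\{0,1\}, \tag{3}
$$

$$
p_{-h}^{-1}(u)\le K_z^{-1}(u)\le p_h^{-1}(u)\le p_{-h}^{-1}(u)+1. \tag{4}
$$

*Moreover, $\mu(h)-\mu(-h)\le1/2$.*

*Proof.* Both families have the form $H_z(n)\propto\alpha(n)\beta(z-n)$, with $\alpha$ and $\beta$ positive and log-concave. The ratio

$$
H_{z+1}(n)/H_z(n)\propto\beta(z+1-n)/\beta(z-n)
$$

is nondecreasing in $n$. The ratio

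$$
H_{z+1}(n+1)/H_z(n)\propto\alpha(n+1)/\alpha(n)
$$

is nonincreasing. This proves (3).

The function $e^{hn-h|z-n|}$ is nondecreasing in $n$, and $e^{-hn-h|z-n|}$ is nonincreasing. These facts give the first two inequalities in (4). By Lemma 2, the ratio $p_h(n+1)/p_{-h}(n)\propto e^{2hn}p(n+1)/p(n)$ is nonincreasing, which gives the third.

Finally, $(g*g)_\theta=g_\theta*g_\theta$ has mean $2\mu(\theta)$. Integrating the third inequality over $u$ for $p=g*g$ gives $2\mu(h)\le2\mu(-h)+1$. ∎

### A.3 Proof of Theorem 1

Add idle tokens so that station $j$ starts with exactly $2b_j$. A *configuration* assigns an integer charge to each token and an integer buffer to each station.

**Step 1 (The update).** An empty match changes nothing. For any other match, take $p=g$ if one seat is occupied and $p=g*g$ if both are. Let $z$ be the station's buffer plus the charges of the seated tokens. These tokens leave with total charge

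$$
D=K_z^{-1}(U),
$$

and the buffer becomes $z-D$. The uniform variable $U$, and the division of $D$, are generated as follows.

*One occupied seat.* By Lemma 3, the set $A=\{u:g_h^{-1}(u)>g_{-h}^{-1}(u)\}$ has measure $|A|=\mu(h)-\mu(-h)\le1/2$. If the occupied seat wins, then with probability $2|A|$ draw $U$ uniformly from $A$. In all other cases draw it uniformly from the complement of $A$. Then $U$ is uniform on $(0,1)$. By (4), $D$ does not depend on $z$ when the occupied seat loses.

*Two occupied seats.* Draw independent uniform variables $U,U'$, independently of the coin. Define

$$
\sigma(n)=\big(J_n^{-1}(U'),\ n-J_n^{-1}(U')\big),\qquad d=p_{-h}^{-1}(U).
$$

By (4), $D\in\{d,d+1\}$ for every $z$. By (3), $\sigma(d+1)-\sigma(d)$ is a standard basis vector. Give the corresponding coordinate of $\sigma(D)$ to the winner, and the other coordinate to the loser. The coin is fair and independent of $(U,U')$, and $J_D(n)=J_D(D-n)$. So, given $D$, the charge in either fixed seat has law $J_D$.

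**Step 2 (Invariant laws).** For $|\theta|<h$, let $\Pi_\theta$ be the product law in which each charge has law $g_\theta$ and each buffer has law proportional to $e^{\theta n-h|n|}$.

Under $\Pi_\theta$, given $z$, the total seated charge has law $K_z$. With two tokens, its division given the total $D$ has law $J_D$. The update therefore resamples the coordinates involved from their conditional law given their sum. It preserves every $\Pi_\theta$. In particular, a system started from $\Pi_\theta$ sends out expected charge $\mu(\theta)$ on every occupied seat.

**Step 3 (Particles).** Take a chain of configurations in which each member exceeds the previous one by one in a single coordinate. Regard each such difference as a *particle*, located at that station or token. Update all members with the same randomness.

Consider two consecutive members and a match. If their difference is not in a coordinate involved in the match, it stays where it is. Otherwise their values of $z$ differ by one. By (3) and Step 1, they then differ afterwards by one, either in the buffer or in the winner's charge. Thus the chain structure persists, and particles move between stations only by accompanying winners.

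Along the chain, $D$ is nondecreasing, and by (4) it increases by at most one in total. So at most one particle leaves in each match. Any subset of the particles is therefore a feasible fleet with property 2.

**Step 4 (The initial chain).** Put $\Delta=\delta h$, and let $\theta$ range over $[-h+\Delta,\,h-\Delta]$. At station $j$ use the following independent ladders.

- Group the tokens into $b_j$ pairs. For each pair take the ladder $(g*g)_\theta^{-1}(U)$, with a fresh uniform $U$. Divide its value between the two tokens by $\sigma$, with a fresh $U'$ that does not depend on $\theta$. By (4), this ladder has at most one step.
- Take independent geometric ladders $G^+$ and $G^-$. Use $G^+(e^{\theta-h})$ and $-G^-(e^{-\theta-h})$ as two ladders in $\theta$, and let the buffer be their sum.

Summing a geometric series shows that the buffer has law proportional to $e^{\theta n-h|n|}$. Thus the configuration at level $\theta$ has law $\Pi_\theta$. By (3), listing the steps of all ladders at all stations gives a chain as in Step 3, with one particle per step.

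**Step 5 (Marking).** A step of $G^\pm$ at level $\theta$ has *distance* $s=h\mp\theta\in[\Delta,2h-\Delta]$. It lies in *band* $i\ge0$ if $2^i\Delta\le s<2^{i+1}\Delta$. For $s$ in band $i$, put

$$
R_i=\Big\lceil\frac{2i+1}{2^i\Delta}\Big\rceil,\qquad
\omega(s)=1-e^{-2^i\Delta R_i}\ \ge\ 1-e^{-2i-1}.
$$

Consider the step at which $G^\pm$ changes between $n-1$ and $n$, and suppose that it lies in band $i$. Say that it *passes* if

$$
G^\pm\big(e^{-2^i\Delta}\big)-n<R_i .
$$

The left side is nonnegative, so at most $R_i$ steps of this ladder pass in band $i$. The level of the step is determined by $V_1,\dots,V_n$. By (2), given its level and all other ladders, the step passes with probability $\omega(s)$.

Put $w(\theta)=\omega(h-\theta)\,\omega(h+\theta)$. Using fresh coins, mark each passing step with probability $w(\theta)/\omega(s)$, and each step of a pair with probability $w(\theta)$. This marking has density $w$. The units are the marked particles.

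Only bands with $2^i\Delta\le2h<1$ occur, so $R_i\le2(2i+1)/(2^i\Delta)$. The number of units at $j$ is therefore at most

$$
b_j+\frac4\Delta\sum_{i\ge0}\frac{2i+1}{2^i}
=b_j+\frac{96\,v}{(1-\delta)\delta}\le b_j+\frac{110\,v}{\delta}.
$$

This is property 1.

**Step 6 (Expected flows).** Fix an occupied seat. Let $\Phi(y)$ be the expected charge that leaves on it when the system starts from ladder values $y$. The expectation is over the initial divisions and the randomness of the matches, which are independent of the ladders and marks.

Step 3 shows that $\Phi$ is nondecreasing. By (4) and the symmetry of the division, it takes values in $[\mu(-h),\mu(h)]$. By Step 2, $\mathbb E\,\Phi(Y(\theta))=\mu(\theta)$.

Given the ladders and marks, particle $l$ leaves on this seat with probability $\Phi(y^l)-\Phi(y^{l-1})$. At most one particle leaves. By Lemma 1, the probability that a unit leaves on the seat is

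$$
\frac{\gamma_\delta}{2}:=\int_{-h+\Delta}^{h-\Delta}w(\theta)\,\mu'(\theta)\,d\theta .
$$

This number depends only on $\delta$, and it is at most $1/2$ by Lemma 3. For the lower bound, note that

$$
\int_\Delta^{2h-\Delta}(1-\omega(s))\,ds\le\Delta\sum_{i\ge0}2^ie^{-2i-1}\le\Delta .
$$

Hence $\int w\,d\theta\ge2h-4\Delta$. Lemma 2 now gives

$$
\gamma_\delta\ge2(1-\delta)v\cdot2h(1-2\delta)=(1-\delta)^2(1-2\delta)\ge1-4\delta .
$$

This is property 3. ∎

### A.4 Proof of Theorem 2

Choose $L\ge1$ with $N\le m:=2^L\le2N$. Put

$$
\delta_\ell=\frac{\varepsilon}{12}\Big(\frac23\Big)^{\ell-1},\qquad
\Gamma=\prod_{\ell=1}^L\gamma_{\delta_\ell}\ \ge\ 1-4\sum_\ell\delta_\ell\ \ge\ 1-\varepsilon .
$$

Keep each active option active with probability $(1-\varepsilon)/\Gamma$. The activation probabilities become $x'=(1-\varepsilon)x/\Gamma$, which is again a plan.

**Step 1 (Leaves).** When customer $i$ arrives, choose disjoint half-open intervals $I_e\subseteq[0,1)$ of lengths $x'_e$, for $e\in E_i$. If $e$ is active, draw $W$ uniformly from $I_e$. If no option is active, draw $W$ uniformly from the rest of $[0,1)$. Then $W$ is uniform on $[0,1)$.

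Write $mW=\kappa+\xi$, with $\kappa\in\{0,\dots,m-1\}$ and $\xi\in[0,1)$. These two variables are independent and uniform. Take a complete binary tree with leaves $0,\dots,m-1$. Label leaf $s$ with $e$ if $(s+\xi)/m\in I_e$. Leaf $\kappa$ then carries the active option, and is unlabelled if there is none.

The number $n_e$ of leaves labelled $e$ satisfies $\mathbb En_e=mx'_e$ and $|n_e-mx'_e|\le1$. Hence, in every realization,

$$
(Mn)_{j,t}\le mc_j+N\le m(c_j+1).
$$

So a fleet that starts with $m(c_j+1)$ tokens at each station $j$ can supply, online, one token to execute the option of every labelled leaf.

**Step 2 (Rounds).** The nodes at depth $\ell-1$ are the matches of round $\ell$, and their children are their seats. On the path from the root to $\kappa$, let every coin point toward $\kappa$. Draw the other coins fairly and independently. Since $\kappa$ is uniform, all the coins are independent and fair. They are also independent of $\xi$.

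Run one copy of Theorem 1 for each round $\ell$, with parameter $\delta_\ell$, across all customers. For each customer, process the rounds in the order $L,L-1,\dots,1$. The tokens of round $L$ are those of Step 1. The units of round $\ell$ are the tokens of round $\ell-1$: a unit that leaves at a node occupies that node's seat in the parent match. The units of round 1 are the vehicles.

By property 2, a vehicle leaves only on the option of leaf $\kappa$. The scheme is thus feasible and serves only active options.

The token schedule of round $\ell$ is determined by the variables $\xi$ and the randomness of rounds $L,\dots,\ell+1$. It is therefore independent of the coins and private randomness of round $\ell$. Condition on this schedule and apply property 3. Round $\ell$ multiplies the expected number of departures on each option by $\gamma_{\delta_\ell}/2$. Therefore

$$
\mathbb P(e\text{ is served})=mx'_e\cdot2^{-L}\Gamma=(1-\varepsilon)x_e .
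$$

**Step 3 (Fleet size and running time).** At station $j$, define $B_L=m(c_j+1)$ and $B_{\ell-1}=\lceil B_\ell/2\rceil+r_{\delta_\ell}$. By property 1, round $\ell$ starts with at most $B_\ell$ tokens there. The number of vehicles is at most

$$
B_0\le c_j+1+\sum_{\ell\ge1}2^{1-\ell}(r_{\delta_\ell}+1)=c_j+O\big(\varepsilon^{-1}\ln(1/\varepsilon)\big).
$$

The last bound uses $2^{1-\ell}/\delta_\ell=(12/\varepsilon)(3/4)^{\ell-1}$ and $\ln(1/\delta_\ell)\le\ln(12/\varepsilon)+\ell$.

There are at most $2N^2$ matches. In each round, a pair contributes at most one particle, and a geometric ladder contributes at most $1/\Delta$ in expectation. Since $1/\delta_\ell\le12m/\varepsilon$, every chain has polynomial expected length. The variable $U$ of a match with one occupied seat can be drawn by rejection sampling, because $1/4\le|A|\le1/2$ by Lemmas 2 and 3. This proves (a) and the time bound.

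**Step 4 (Removing the additional vehicles).** Simulate the scheme of (a) with $c_j+r$ vehicles at station $j$. Independently of the simulation, select a uniformly random subset of $c_j$ of them. Retain each selected vehicle with probability

$$
\frac{k\,(c_j+r)}{(k+r)\,c_j}\le1 .
$$

Let real vehicles follow the retained ones. Each simulated vehicle is followed with probability exactly $k/(k+r)$, independently of its route. This proves (b). ∎

### A.5 Proofs of Theorems 3 and 4

For Theorem 3, simulate the fractional policy with its own fractional inventories. Give customer $i$ a single option, her realized request, and make it active with probability $x_i$ using a fresh coin. Conditionally on the demand and the fractional decisions, this is an instance of Problem $\mathcal{RND}$. Apply Theorem 2(b).

For Theorem 4, every feasible $x$ is a plan, because $\sum_{e\in E_i}\lambda_e\le1$. When $e$ is requested, declare it active with probability $x_e/\lambda_e$. Apply Theorem 2(b). For an optimal $x$, the expected revenue is $\sum_ef_e\rho_kx_e=\rho_k\mathrm{LP}$. ∎

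### A.6 Proof of Theorem 5

Discard the options with $x_e=0$. Thin the requests so that the number $A_e$ of active requests for $e$ is Poisson with mean $x_e$.

**Step 1 (The update).** We simulate an ordered list of particles. Each is in a station's *reserve*, in a station's *buffer*, or on a trip. We also track the inventory $I_j$ of the fractional solution, initially $c_j$. When the trip of option $e$ ends, its particles join the reserve at the destination, and the inventory there increases by $x_e$.

In each slot, first complete the trips that end. Then process the options one at a time. For an option $e$ with origin $j$, constraint (1) gives $I_j\ge x_e$. Proceed as follows.

1. Move each particle in the reserve at $j$ to the buffer, independently with probability $x_e/I_j$. Decrease $I_j$ by $x_e$.
2. Draw $U$ uniformly from the interval on which the quantile function of $\mathrm{Poisson}(x_e)$ equals $A_e$. Then $U$ is uniform on $(0,1)$.
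3. Let $K_z$ now denote $\mathrm{Poisson}(x_e)$ conditioned to be at most $z$. Number the particles in the buffer in list order. The $z$-th leaves on $e$ if $K_z^{-1}(U)>K_{z-1}^{-1}(U)$.

We have $0=K_0^{-1}(U)\le K_1^{-1}(U)\le\dots\le A_e$. The increments are at most one, because $K_{z+1}(n+1)/K_z(n)\propto1/(n+1)$ decreases on $0\le n\le z$. Thus exactly $K_z^{-1}(U)$ of the first $z$ buffer particles leave, and at most $A_e$ leave in total. The motion of any initial segment of the list does not depend on later particles.

**Step 2 (Invariant laws).** Fix $a\in[0,1)$. Suppose that the following counts are independent: the reserves are $\mathrm{Poisson}(aI_j)$, the trips in progress are $\mathrm{Poisson}(ax_e)$, and the buffers are distributed as $G(a)$.

Completing a trip preserves this description. By Poisson splitting, item 1 moves a $\mathrm{Poisson}(ax_e)$ count that is independent of everything else. Given that this count plus the old buffer equals $z$, the count has law $K_z$. Item 3 resamples from that conditional law, so it also preserves the description. Hence $ax_e$ particles leave on $e$ in expectation.

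**Step 3 (Marking).** Let $\alpha\in(0,1)$ solve $\alpha=k(1-\alpha)^2$. On the levels $a\in[0,\alpha]$, give station $j$ a Poisson process of rate $c_j$ for its reserve and a geometric ladder for its buffer. Create one particle per step, listed as in A.1.

A step at $j$ *passes* if fewer than $c_j$ steps of the same station come after it. At most $c_j$ steps pass.

Condition on a step's level $a$ and on the values of the other ladders at $a$. The number of later steps at its station is a sum $P+G'$ of independent variables, where $P$ is $\mathrm{Poisson}((\alpha-a)c_j)$. For a buffer step, (2) shows that $G'$ is distributed as $G(\alpha)$. For a reserve step,

$$
\mathbb P(G'\ge n)=\frac{\alpha-a}{1-a}\,\alpha^{n-1}\le\alpha^n\qquad(n\ge1).
$$

So the conditional probability of passing depends only on $a$, $c_j$ and the kind of step. It is at least $\mathbb P(P+G(\alpha)<c_j)$, with the two summands independent.

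The variable $G(\alpha)$ has mean $k(1-\alpha)$ and variance $k$. Hence $P+G(\alpha)$ has mean at most $(1-a)c_j$ and variance at most $2c_j$. By Cantelli's inequality, the probability of passing is at least

$$
\frac{a^2c_j^2}{2c_j+a^2c_j^2}\ \ge\ w(a):=\frac{ka^2}{2+ka^2}.
$$

Thin the passing steps with fresh coins to obtain a marking with density $w$. Let real vehicles follow the marked particles.

**Step 4 (Expected flows).** Let $\Phi$ be the expected number of particles leaving on $e$, as a function of the initial counts. By Step 1 it is nondecreasing and at most $x_e$. By Step 2, its mean at level $a$ is $ax_e$. Lemma 1 shows that $e$ is served $\rho_k^{\mathrm P}x_e$ times in expectation, where

$$
\rho_k^{\mathrm P}=\int_0^\alpha w(a)\,da\ \ge\ \alpha-\frac{\pi}{\sqrt{2k}}\ \ge\ 1-\frac{4}{\sqrt k}.
$$

Here we used $1-\alpha=\sqrt{\alpha/k}\le1/\sqrt k$. The integral is positive for every $k$.

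If every $c_j=1$, then for any $\alpha\in(0,1)$ we may use $w(a)=\mathbb P(P+G(\alpha)=0)=(1-\alpha)e^{a-\alpha}$. The factor is then $(1-\alpha)(1-e^{-\alpha})$, which exceeds $0.199$ at $\alpha=0.44$. ∎

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, let $x^*$ attain $V$, and let $\bar x$ be the point in the hypothesis. Put $\beta=(1-\rho)/(\rho\eta)\in[0,1]$. Apply Theorem 4 or 5 to $(1-\beta)x^*+\beta\bar x$. The expected utilization is at least $\rho(1+\beta\eta)\mathbf d=\mathbf d$. The expected revenue is at least $\rho(1-\beta)V$, which is the stated bound.

For Corollary 2, let $x$ solve Problem $\mathcal{LP}$, and let $y\ge0$ be optimal multipliers for $Mx\le c$. Define the price $P_e=(M^{\mathsf T}y)_e$. It depends on the trip but not on the value. By complementary slackness, $x_e=\lambda_e$ if $f_e>P_e$, and $x_e=0$ if $f_e<P_e$. Also,

$$
\sum_eP_ex_e=\sum_{j,t}y_{j,t}\,c_j\ge0 .
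$$

We may assume that a customer's options with the same trip have distinct values. Declare her active if her bid exceeds the price of her trip, and inactive if it is lower. At equality, activate her with probability $x_e/\lambda_e$ for the matching option, or with probability zero if there is none of positive probability.

Merge her options that share a trip, and run Theorem 2(b) on the merged plan. A served customer pays the price of her trip.

Her bid affects her outcome only through activation, and only active customers are served. Activation weakly helps her when her value exceeds the price, and weakly hurts her when it is lower. So truthful bidding is dominant and gives nonnegative utility.

Given her trip and her activation, service is independent of her value. Each original option is therefore served with probability $\rho_kx_e$. Expected welfare is $\rho_k\mathrm{LP}$, and expected payments total $\rho_k\sum_eP_ex_e\ge0$. ∎

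### A.8 Proof of Proposition 1

(a) Take one station with $k$ vehicles, and let all rentals outlast the horizon. In slot 0 there are at least $k$ bids of value 1. In slot 1 there are $Z\sim\mathrm{Poisson}(k)$ bids of value 2. Put

$$
H=\mathbb E|Z-k|=2k\,\frac{e^{-k}k^k}{k!}\ge\frac{2\sqrt k}{e}.
$$

An online policy that keeps $n$ vehicles for slot 1 earns at most

$$
k-n+2\,\mathbb E\min(Z,n)=2k-\mathbb E|Z-n|\le2k-H,
$$

because $k$ is a median of $Z$. The clairvoyant earns $k+\mathbb E\min(Z,k)=2k-H/2$. The ratio is at most

$$
1-\frac{H}{4k}\le1-\frac1{2e\sqrt k}<1-\frac1{6\sqrt k}.
$$

For Poisson demand, give the bids of slot 0 a large rate. For independent demand, replace $Z$ by a binomial variable with mean $k$ and many trials. Revenues are bounded by $2k$, so the strict inequality survives both approximations.

(b) Put one vehicle at station 1. Put the other $C-1$ at station $S$, which has no demand. In slot 0, for each $j\in\{2,\dots,S-1\}$, a customer bids zero for a one-slot trip from station 1 to $j$. In slot 1, each of these stations independently receives a bid of value 1 with probability $p$.

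An online policy earns at most $p$. The clairvoyant earns $1-(1-p)^{S-2}$. The ratio tends to $1/(S-2)$ as $p\to0$. ∎
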